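# High-Dimensional Euclidean Fair k-Center with Two Groups Has No 2.01-Approximation Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair $k$-center problem, the points are divided into $m$ groups, and at most $k_\ell$ centers may come from group $\ell$. Unconstrained $k$-center has a 2-approximation. In general metrics, two groups already raise the optimal ratio to 3, whereas in Euclidean space any fixed number of groups admits a $(1+\sqrt3)$-approximation. We ask whether Euclidean geometry can remove the cost of fairness altogether. We prove that it cannot, unless NP ⊆ BPP: Euclidean fair $k$-center with two groups has no polynomial-time $2.01$-approximation. The bound holds for $n$ points in dimension $O(\log n)$, and even if both quotas may be exceeded by a small constant fraction. The randomized reduction combines a bounded-degree packing problem, the hardness of almost 4-coloring, and a sparse random subset of the hypercube. It gives the same lower bound for Euclidean weighted $k$-center with two opening costs.

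## 1 Introduction

Fair $k$-center was proposed for data summarization by Kleindessner et al. (2019). One selects representatives of a dataset so that every point is close to one of them, while each demographic group supplies at most a prescribed number. A basic question is how much these quotas cost in approximation ratio, compared with the factor 2 for unconstrained $k$-center (Gonzalez, 1985; Hochbaum & Shmoys, 1985).

For general metrics the answer is known. Ratio 3 is achievable (Chen et al., 2016; Jones et al., 2020), and it is optimal for two groups unless P = NP (Chuzhoy et al., 2005; Thejaswi, 2026). For Euclidean data, Anonymous (2026) recently obtained ratio $1+\sqrt3\approx2.732$, by a randomized algorithm for every fixed $m$ and a deterministic one for $m=2$. This raises the possibility that a fixed number of Euclidean groups costs nothing, so that ratio 2, or at least $2+\varepsilon$, is attainable. We rule this out for $m=2$, assuming NP ⊄ BPP, when the dimension is part of the input.

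**Related work.** The earlier Euclidean lower bounds for fair $k$-center that we found in the literature do not exceed 2. For a fixed number of groups, the problem inherits the bound $1.822$ for planar $k$-center (Feder & Greene, 1988). With an unbounded number of groups, Chen et al. (2016) proved hardness below 2 on the line, where Angelidakis et al. (2021) gave a $2.5$-approximation. In time exponential in $k$, Lin et al. (2026) obtain ratio $1+\sqrt3$ and announce $1+\sqrt2$.

Stronger bounds are known for *supplier* problems, where candidate centers need not be covered themselves. Euclidean $k$-supplier is hard below $\sqrt7$ (Feder & Greene, 1988) and admits ratio $1+\sqrt3$ (Nagarajan et al., 2020). Its matroid version is hard below 3 (Lee et al., 2021). These lower bounds do not transfer. In a center problem every unopened candidate has an open center nearby, and that center serves the candidate's clients within twice the optimal radius.

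Chuzhoy et al. (2005) overcame this obstacle in general metrics by adding a layer of points that cover the candidates, and making that covering task hard. We follow this plan, but its Euclidean realization needs a different construction. Representing an edge by a sum of basis vectors is a standard device in Euclidean clustering hardness (Awasthi et al., 2015). Building geometric graphs from random points and concentration of measure is in the spirit of Feige & Schechtman (2002).

Our contributions, all assuming NP ⊄ BPP and in dimension $O(\log n)$, are as follows.

- Euclidean fair $k$-center has no polynomial-time $2.01$-approximation for $m=2$, or for any fixed $m\ge2$ (Thm. 1). It is therefore strictly harder to approximate than $k$-center.
- The bound persists if the algorithm may open $(1+\gamma)k_\ell$ centers from each group, for an absolute constant $\gamma>0$.
- The same bound holds for Euclidean weighted $k$-center with opening costs 1 and 14 (Cor. 1).

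The instance consists of many copies of a graph $G$. Vertices become *guards*, edges become *ports*, and an open guard covers its 15 ports. The quotas essentially force a large independent set of $G$ in each copy, unless many ports are left with no center nearby. To prevent this, we place *sentinels* between corresponding ports of different copies. The main difficulty is that the intended solution must keep a port open next to every sentinel, although the reduction does not know which ports that solution closes. We resolve this by giving $G$ eight solutions with a known algebraic relation and assigning them to the copies through a hidden coloring.

## 2 Preliminaries

Let $S=S_1\,\dot\cup\cdots\dot\cup\,S_m$ be a set of $n$ points in Euclidean space, with quotas $k_1,\dots,k_m$. For $C\subseteq S$, put $d(S,C)=\max_{s\in S}\min_{c\in C}\|s-c\|$. The *fair $k$-center* problem (F$k$C) minimizes $d(S,C)$ subject to $|C\cap S_\ell|\le k_\ell$ for every $\ell$. Points of $C$ are *open*, and the others are *closed*. We write $\alpha(G)$ for the independence number of a graph $G$.

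We use two hardness results. Both are polynomial-time reductions from SAT, and we always apply them to the same formula. The *yes case* and *no case* refer to whether that formula is satisfiable.

**Fact 1** (Berman & Karpinski, 1999; Alimonti & Kann, 2000). *There is $\delta_0>0$ for which the following is NP-hard. Given a cubic graph with $n_0$ vertices and an integer $0\le K\le 3n_0/2$, distinguish whether its maximum cut has size at least $K$ (yes) or at most $K-\delta_0n_0$ (no).*

**Fact 2** (Dinur et al., 2009, combined with the 2-to-2 Games Theorem of Dinur et al., 2018, and Khot et al., 2023). *For every $\eta>0$, it is NP-hard to distinguish the following cases for a graph $H$.*

- *Yes: some set of at least $(1-\eta)|V(H)|$ vertices induces a 4-colorable subgraph.*
- *No: $\alpha(H)\le\eta|V(H)|$.*

We also use concentration in the hypercube.

**Fact 3** (Talagrand, 1995). *If $Y\subseteq\{0,1\}^D$ has uniform measure $\nu>0$, then the points at Hamming distance more than $r$ from $Y$ have measure at most $e^{-r^2/D}/\nu$.*

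## 3 The Building Blocks

We first construct the graph $G$ to be copied. We then construct the point set that indexes the copies, and the three graphs on it that determine the sentinels.

### 3.1 A packing problem with eight related solutions

**Lemma 1.** *There are $\delta\in(0,1)$ and a polynomial-time reduction from SAT with the following output: a simple 15-regular graph $G$ with edge set $A$, an integer $q$ with $15q\le|A|\le90q$, and a type $\tau(a)\in\{1,2,3\}$ for each $a\in A$. In the no case, $\alpha(G)\le(1-\delta)q$. In the yes case, there are independent sets $R_z$, $z\in\mathbb F_2^3$, each of size $q$, such that:*

1. *every vertex has at most four neighbors in each $R_z$;*
2. *if $z\ne z'$ and an edge $a$ meets both $R_z$ and $R_{z'}$, then $z$ and $z'$ differ in coordinate $\tau(a)$.*

*Proof.* Take the cubic graph $B_0$ of Fact 1 and build a cubic graph $B$ as follows.

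- For each vertex $v$, with incident edges $e_1,e_2,e_3$, create the 6-cycle $v_{e_1}^0v_{e_1}^1v_{e_2}^0v_{e_2}^1v_{e_3}^0v_{e_3}^1$. The three vertices with superscript $i$ form *side $i$* of this cycle.
- For each edge $e=uv$, with its endpoints ordered arbitrarily, create two adjacent vertices $e^0,e^1$. Join $e^i$ to $u_e^{1-i}$ and $v_e^{i}$.

A cut $\phi:V(B_0)\to\{0,1\}$ gives an independent set of $B$: take side $\phi(v)$ of every cycle, and take $e^{\phi(u)}$ for every cut edge $e=uv$. Its size is $3n_0$ plus the size of the cut. The complementary cut gives a disjoint independent set of the same size.

Conversely, let $I$ be independent in $B$, and suppose that some cycle contains at most two of its vertices. At most three vertices $e^i\in I$ are attached to this cycle, so one side is adjacent to at most one of them. Delete that vertex, if it exists, and replace the part of $I$ on the cycle by that whole side. This does not decrease $|I|$. After repeating this step, every cycle contributes a whole side. The sides define a cut, and $I$ contains a vertex $e^i$ only if $e$ is cut. Hence
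$$\alpha(B)=3n_0+\operatorname{maxcut}(B_0).$$

Set $q=3n_0+K$, so that $3n_0\le q\le 9n_0/2$. In the no case, $\alpha(B)\le(1-\delta)q$ for a constant $\delta>0$. In the yes case, $B$ has disjoint independent sets $I_0,I_1$ of size exactly $q$.

Let $G$ have vertex set $V(B)\times\mathbb F_2^2$. Two distinct vertices $(v,y)$ and $(v',y')$ are adjacent if $v=v'$ or $vv'\in E(B)$. Then $G$ is 15-regular and $\alpha(G)=\alpha(B)$. It has $36n_0$ vertices and $270n_0$ edges, which gives the bounds on $|A|$.

Write $y=(y_2,y_3)$. An edge joining $(v,y)$ and $(v',y')$ has type 1 if $v\ne v'$. Otherwise its type is the first $j\in\{2,3\}$ with $y_j\ne y'_j$. In the yes case, put
$$R_z=I_{z_1}\times\{(z_2,z_3)\}.$$
These sets are independent and pairwise disjoint. The neighbors of $(v,y)$ lie above four vertices of $B$, and $R_z$ has at most one vertex above each. This proves (1).

For (2), disjointness implies that $a$ has one endpoint $(v,y)$ in $R_z$ and the other endpoint $(v',y')$ in $R_{z'}$. If $v\ne v'$, then these vertices are adjacent in $B$, so $z_1\ne z'_1$. If $v=v'$, the claim follows from the definition of the type. ∎

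### 3.2 A geometric graph with isolated midpoints

The next graph is very well connected, yet its edges are surrounded by empty space.

**Lemma 2.** *Fix $\varepsilon,\eta\in(0,1)$. Given an integer $t\ge1$, a randomized algorithm constructs, in time polynomial in $t$, a graph $F$ on a Euclidean point set $X$ whose size $N$ is a multiple of $t$. With probability at least $0.9$, the following hold.*

- *(a) The midpoint of each edge has squared distance in $[1-\varepsilon,1]$ from its endpoints.*
- *(b) It has squared distance at least $5-\varepsilon$ from every other point of $X$.*
- *(c) The midpoints of two disjoint edges have squared distance at least $6-\varepsilon$.*
- *(d) Any two disjoint subsets of $X$, each of size at least $\eta N/t$, are joined by an edge.*

*Proof.* Let $\kappa=\varepsilon/20$, and let $h$ be the binary entropy function. For fixed $c>0$, we have $h(c\sigma)=c\sigma\log_2(1/\sigma)+O(\sigma)$ as $\sigma\to0$. We can therefore fix $\sigma\in(0,1/6)$ such that
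$$h((j-\kappa)\sigma)+9\sigma<j\,h(\sigma)\qquad(j=1,2,3).\tag{1}$$
Let $D=\lceil L\log_2(2t)\rceil$ for a large constant $L$, and put $w=\sigma D$. Below, $o(1)$ tends to zero as $L$ grows, uniformly in $t$.

A Hamming ball of radius $w$ in $\{0,1\}^D$ has measure $\mu=2^{(h(\sigma)-1+o(1))D}$. For large $L$ we have $1/\mu\ge t$, so there is a multiple $N$ of $t$ with $1/\mu\le N\le2/\mu$. It is polynomial in $t$. Sample $2N$ independent uniform points of the cube. Join two of them if their Hamming distance is at most $(1+\kappa)w$.

*Removing close tuples.* The *spread* of a tuple of points is the number of coordinates on which they do not all agree. Call a sampled point *bad* if, for some $j\in\{1,2,3\}$, it forms a tuple of spread at most $(j-\kappa)w$ with $j$ other sampled points.

Given one point, the number of ways to extend it to such a tuple in the cube is at most $2^{h((j-\kappa)\sigma)D}\,2^{9w}$. Indeed, choose $\lfloor(j-\kappa)w\rfloor$ coordinates containing all disagreements, and then choose the values of the $j$ points there. Thus a given sampled point is bad with probability at most
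$$\sum_{j=1}^3(2N2^{-D})^j\,2^{(h((j-\kappa)\sigma)+9\sigma)D}=o(1),$$
by (1). By Markov's inequality, with probability $1-o(1)$ at least $N$ points are not bad. Let $X$ consist of $N$ of them, and let $F$ be the induced graph.

*Distances.* For an edge, let $\Delta$ be the set of coordinates on which its endpoints differ. Then $(1-\kappa)w<|\Delta|\le(1+\kappa)w$, and the midpoint has squared distance $|\Delta|/4$ from each endpoint.

A third point of $X$ forms with the endpoints a triple of spread $M>(2-\kappa)w$. Its squared distance from the midpoint is
$$(M-|\Delta|)+\tfrac14|\Delta|>\tfrac14(5-7\kappa)w .$$
Two disjoint edges, with difference sets $\Delta$ and $\Delta'$, form a quadruple of spread $M>(3-\kappa)w$. The squared distance between their midpoints is
$$M-|\Delta\cup\Delta'|+\tfrac14|\Delta\triangle\Delta'|\ \ge\ M-\tfrac34(|\Delta|+|\Delta'|)\ >\ \tfrac14(6-10\kappa)w .$$
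Scaling all points by $2/\sqrt{(1+\kappa)w}$ gives (a), (b) and (c).

*Connectivity.* We prove (d) for the whole sample, before scaling. Call a set of sampled points *sparse* if no point of the cube is within Hamming distance $w$ of more than $D$ of them. The whole sample is sparse except with probability at most
$$2^D(2N\mu)^D/D!\le8^D/D!=o(1).$$

Put $\theta=\eta/t$ and $b=\lceil\theta N\rceil$. Fix two disjoint sets $P,Q$ of $b$ sample indices. Condition on the points of $P$, and suppose that they are sparse. The union $Y$ of the radius-$w$ balls around them has measure at least $b\mu/D\ge\theta/D$.

Every point within distance $\kappa w$ of $Y$ is within distance $(1+\kappa)w$ of $P$. By Fact 3, each point of $Q$ therefore has no neighbor in $P$ with probability at most $(D/\theta)e^{-\kappa^2\sigma^2D}$, independently of the other points of $Q$.

There are at most $(2e/\theta)^{2b}$ choices of $(P,Q)$. Hence the probability that some sparse $P$ has no edge to some $Q$ is at most
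$$\left(4e^2D\,\theta^{-3}e^{-\kappa^2\sigma^2D}\right)^b=o(1).$$
This proves (d). ∎

### 3.3 Coordinating the copies

From now on, fix $\varepsilon=10^{-4}$ and a rational $0<\eta\le\delta/450$, where $\delta$ comes from Lem. 1. Let $H$ be the graph of Fact 2 for this $\eta$. Apply Lem. 2 with $t=|V(H)|^3$, and assume that (a)–(d) hold.

Partition $X$ arbitrarily into equal classes $X_{\mathbf v}$, indexed by $\mathbf v=(v_1,v_2,v_3)\in V(H)^3$. For $j\in\{1,2,3\}$, call $\mathbf v$ and $\mathbf v'$ *$j$-adjacent* if $v_jv'_j\in E(H)$ and their other two coordinates agree. Let $F_j$ be the graph on $X$ consisting of the edges of $F$ between $j$-adjacent classes.

**Lemma 3.** *In the no case, $\alpha(F_j)\le2\eta N$ for each $j$. In the yes case, there are $X'\subseteq X$ with $|X'|\ge(1-3\eta)N$ and a map $z:X'\to\mathbb F_2^3$ with the following property. For every edge $xy$ of $F_j$ inside $X'$, the vectors $z(x)$ and $z(y)$ are distinct but agree in coordinate $j$.*

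*Proof.* Let $Y$ be independent in $F_j$. By (d), no two classes containing at least $\eta N/t$ points of $Y$ are $j$-adjacent. In the no case there are therefore at most $\alpha(H)|V(H)|^2\le\eta t$ such classes. They contribute at most $\eta N$ points to $Y$, and so do all the remaining classes together.

In the yes case, take a proper 4-coloring of all but an $\eta$ fraction of $H$. Let $\phi_j$ be this coloring with its four colors identified with the elements of $\{z\in\mathbb F_2^3:z_j=0\}$. Let $X'$ be the union of the classes whose three coordinates are colored. For $x\in X_{\mathbf v}\subseteq X'$, set
$$z(x)=\phi_1(v_1)+\phi_2(v_2)+\phi_3(v_3).$$
Along an edge of $F_j$, only the $j$-th summand changes. It changes by a nonzero vector whose $j$-th coordinate is zero. ∎

## 4 Hardness of Approximation for Two Groups

### 4.1 Embedding one copy

Take mutually orthogonal vectors $f_g$ for $g\in V(G)$ and $e_a$ for $a\in A$, with
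$$\|f_g\|^2=675,\qquad\|e_a\|^2=900.$$
For an edge $a=\{g,g'\}$ and a vertex $g$, define
$$p_a=f_g+f_{g'}+e_a,\qquad c_g=\frac1{15}\sum_{b\ni g}p_b,\qquad u_a=\frac{19}{15}(f_g+f_{g'})+\frac{23}{15}e_a .$$
These will position the ports, guards and sentinels, respectively. The vector $u_a$ is obtained by pushing $p_a$ away from the rest of the copy.

**Lemma 4.** *For distinct edges $a,b$ and a vertex $g$, the squared distances satisfy:*

| Pair | Squared distance |
|---|---|
| $p_a,\ c_g$ with $g\in a$ | $1470$ |
| $u_a,\ p_a$ | $352$ |
| $u_a,\ c_g$ with $g\in a$ | $3054$ |
| $u_a,\ p_b$ | at least $4822$ |
| $u_a,\ c_g$ with $g\notin a$ | at least $4834$ |
| $u_a,\ u_b$ | at least $6398$ |

*Proof.* Directly from the definitions,
$$\|p_a\|^2=2250,\qquad\|u_a\|^2=4282,\qquad\langle u_a,p_a\rangle=3090.$$
If $a$ and $b$ share a vertex, then
$$\langle p_a,p_b\rangle=675,\qquad\langle u_a,p_b\rangle=855,\qquad\langle u_a,u_b\rangle=1083.$$
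If they are disjoint, these three inner products vanish.

For $g\in a$, we obtain
$$\langle p_a,c_g\rangle=\frac{2250+14\cdot675}{15}=780,\qquad\langle u_a,c_g\rangle=\frac{3090+14\cdot855}{15}=1004.$$
Averaging the first identity over the edges at $g$ gives $\|c_g\|^2=780$.

For $g\notin a$, at most two edges at $g$ meet $a$, because $G$ is simple. Hence $\langle u_a,c_g\rangle\le2\cdot855/15=114$. Expanding each squared distance gives the table. ∎

### 4.2 The F$k$C instance

Let $\lambda=\sqrt{1118}$. We work in the orthogonal sum of the space containing $X$ and the space of Section 4.1. The instance has three kinds of points:

- a **port** $P(x,a)=(\lambda x,\ p_a)$ for each $x\in X$ and $a\in A$;
- a **guard** $Q(x,g)=(\lambda x,\ c_g)$ for each $x\in X$ and $g\in V(G)$;
- a **sentinel** $U(xy,a)=\big(\lambda\tfrac{x+y}2,\ u_a\big)$ for each $a\in A$ and each edge $xy$ of $F_{\tau(a)}$.

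Group $S_1$ consists of the ports. Group $S_2$ consists of the guards and sentinels. The quotas are
$$k_1=\big\lfloor N(|A|-15q+45\eta q)\big\rfloor,\qquad k_2=Nq .$$
Put $r=\sqrt{1470}$ and $\bar r=\sqrt{5939.8}$. Note that $\bar r/r>2.0101$.

**Lemma 5.** *In the yes case, there is a feasible center set $C$ with $d(S,C)\le r$.*

*Proof.* Take the sets $R_z$ from Lem. 1, and take $X'$ and $z(\cdot)$ from Lem. 3.

- For $x\in X'$, open $Q(x,g)$ for all $g\in R_{z(x)}$, and open $P(x,a)$ for all edges $a$ disjoint from $R_{z(x)}$.
- For $x\notin X'$, open all ports $P(x,a)$.

At most $Nq$ guards and no sentinels are open. An independent set of size $q$ meets exactly $15q$ edges. The number of open ports is thus $N|A|-15q|X'|$, which is at most $k_1$.

Every closed port is at distance $r$ from an open guard. Every closed guard is at distance $r$ from an open port, since by Lem. 1(1) at most four of its 15 ports are closed.

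Finally, consider a sentinel $U(xy,a)$. Its squared distance from each of $P(x,a)$ and $P(y,a)$ is at most $1118+352=r^2$. Suppose that both ports are closed. Then $x,y\in X'$, and $a$ meets both $R_{z(x)}$ and $R_{z(y)}$. By Lem. 3, the vectors $z(x)$ and $z(y)$ are distinct and agree in coordinate $\tau(a)$. This contradicts Lem. 1(2). ∎

### 4.3 The cost of covering the sentinels

For $x\in X$ and $a\in A$, define the *neighborhood* $\mathcal N(x,a)$ to consist of the port $P(x,a)$, the two guards $Q(x,g)$ with $g\in a$, and all sentinels of the form $U(xy,a)$.

**Lemma 6.** *Every point of $S$ within distance $\bar r$ of $U(xy,a)$ belongs to $\mathcal N(x,a)\cup\mathcal N(y,a)$.*

*Proof.* Consider a point outside these two neighborhoods. We bound its squared distance from $U(xy,a)$ using Lem. 2 and Lem. 4.

- A port or guard in copy $x$ or $y$ has squared distance at least $1118(1-\varepsilon)+4822>5939.8$.
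- A port or guard in any other copy has squared distance at least $1118(5-\varepsilon)+352>5941$.
- A sentinel $U(x'y',b)$ with $b\ne a$ has squared distance at least $6398$.
- For a sentinel $U(x'y',a)$, the edges $xy$ and $x'y'$ are disjoint. Its squared distance is at least $1118(6-\varepsilon)>6707$.

In each case the distance exceeds $\bar r$. ∎

**Lemma 7.** *Let $\gamma=\delta/200$. In the no case, every $C\subseteq S$ with $d(S,C)\le\bar r$ satisfies*
$$|C\cap S_1|+14\,|C\cap S_2|>(1+\gamma)(k_1+14k_2).$$

*Proof.* Call a pair $(x,a)$ *served* if $C$ meets $\mathcal N(x,a)$. Fix $a$. By Lem. 6, the points $x$ for which $(x,a)$ is not served form an independent set of $F_{\tau(a)}$. By Lem. 3, at least $(1-2\eta)N|A|$ pairs are therefore served in total.

We now count the served pairs from above. An open port serves one pair, and an open sentinel serves two.

Let $K_x\subseteq V(G)$ index the open guards in copy $x$, and let $e(K_x)$ be the number of edges inside $K_x$. Removing one endpoint of each such edge leaves an independent set, so $e(K_x)\ge|K_x|-\alpha(G)$. The number of pairs served by these guards is
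$$15|K_x|-e(K_x)\le14|K_x|+\alpha(G).$$
Summing over the copies and adding the contributions of ports and sentinels gives
$$|C\cap S_1|+14|C\cap S_2|+N\alpha(G)\ge(1-2\eta)N|A| .$$
Since $\alpha(G)\le(1-\delta)q$ and $|A|\le90q$, it follows that
$$|C\cap S_1|+14|C\cap S_2|\ge N\big(|A|-q+\delta q-180\eta q\big).$$
On the other hand,
$$k_1+14k_2\le N\big(|A|-q+45\eta q\big)\le90Nq .$$
The difference between $|C\cap S_1|+14|C\cap S_2|$ and $k_1+14k_2$ is thus at least
$$(\delta-225\eta)Nq\ \ge\ \tfrac12\delta Nq\ >\ \gamma\,(k_1+14k_2).$$
This proves the lemma. ∎

Lem. 5 and Lem. 7 give our main result.

**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds for every fixed $m\ge2$, unless NP ⊆ BPP. No randomized polynomial-time algorithm approximates Euclidean F$k$C with $m$ groups within factor $2.01$. This remains true in dimension $O(\log n)$. It also remains true if the algorithm may open $(1+\gamma)k_\ell$ centers from each group, while being compared with the optimum for the original quotas.*

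*Proof.* First let $m=2$. The construction has polynomial size, and Lem. 2 succeeds with probability at least $0.9$. In the yes case, the optimum is at most $r$ by Lem. 5. In the no case, Lem. 7 shows that every $C$ with $|C\cap S_\ell|\le(1+\gamma)k_\ell$ for $\ell=1,2$ has $d(S,C)>\bar r>2.0101\,r$.

Apply a random projection to dimension $O(\log n)$ (Johnson & Lindenstrauss, 1984), and round the coordinates to rationals of polynomial length. With probability at least $0.9$, all distances change by a factor within $1\pm10^{-5}$. The ratio between the two cases still exceeds $2.01$.

An algorithm as in the statement can be repeated to make its failure probability small, because the quotas and radius of its output can be checked. It would then decide SAT with bounded error.

For $m>2$, add $m-2$ groups, each with quota one and consisting of a single point far from all other points. These points can be opened in the yes case, and they cover no sentinel in the no case. ∎

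The theorem also holds when exactly $k_\ell$ centers are required from each group, since the solution of Lem. 5 can be padded.

In *weighted $k$-center* (Hochbaum & Shmoys, 1986), each point has an opening cost, and the total cost of the centers must fit within one budget.

**Corollary 1.** *Unless NP ⊆ BPP, Euclidean weighted $k$-center has no randomized polynomial-time $2.01$-approximation. This holds in dimension $O(\log n)$, with opening costs in $\{1,14\}$, and even if the budget may be exceeded by a factor $1+\gamma$.*

*Proof.* Give cost 1 to $S_1$ and cost 14 to $S_2$, and use the budget $k_1+14k_2$. Lem. 5 and Lem. 7 apply as stated, and the rest of the proof of Thm. 1 is unchanged. ∎

## 5 Conclusion

Assuming NP ⊄ BPP, two group quotas make high-dimensional Euclidean $k$-center strictly harder to approximate. Euclidean geometry lowers the ratio for a fixed number of groups from 3 to at most $1+\sqrt3$ (Anonymous, 2026), but it cannot lower it to 2.

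We have not determined the optimal ratio, and we have not tried to optimize the constant $2.01$. Our instances use a dimension that grows with $n$, so the theorem makes no claim about fixed dimension. An explicit construction for Lem. 2, together with a deterministic dimension reduction, would replace the assumption NP ⊄ BPP by P ≠ NP.
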